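\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\sm\smallsetminus
\newcommand\eqdef{\stackrel{\textrm{def}}{=}}
\newcommand\aent{\overline\Gamma{}^*}
\newcommand\Z{\mathbb Z}
\newcommand\E{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Unbounded Singleton Ratios\\ in Entropy Functions and Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Fix an element $a$ of an $n$-element ground set. Csirmaz proved that if a
polymatroid has no non-zero summand vanishing at $a$, then its singleton
values are at most $\lambda_n$ times its value at $a$, where $\lambda_n$ is
finite. We ask whether Shannon entropy obeys such a bound, and show that it
does only for $n\le3$. The failure extends to perfect secret sharing. The
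Pareto optimal share sizes of an access structure, measured relative to the
secret, are bounded when there are at most four participants, but they are
unbounded for a fixed structure on five. In this structure an $\ell$-bit
secret can be shared so that two designated participants receive $\ell+1$
bits each. A third participant must then receive $2^{\Omega(\ell)}$ bits,
and $2^{O(\ell)}$ bits suffice.
\end{abstract}

\section{Introduction}

The joint entropies of $n$ random variables form a pointed, monotone,
submodular function, that is, a \emph{polymatroid} \cite{fujishige}.
Replacing entropy by an arbitrary polymatroid turns many problems of
information theory into linear programs. The standard example is secret
sharing \cite{beimel}, where lower bounds on share sizes are obtained in
this way \cite{cdgv,sslarge,williamson}. The replacement is not exact. Zhang
and Yeung \cite{zy98} found an entropy inequality in four variables which
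some polymatroids violate, and Mat\'u\v s \cite{matus} showed that the
closed cone of entropy functions is not polyhedral. By a recent result of
Takahashi, presented in \cite{rs}, it is not even semialgebraic.

Csirmaz \cite{ratio} investigated how far the value of a polymatroid at one
element $a$ controls the other singleton values. He showed that after a
maximal summand vanishing at $a$ has been removed, all ratios $f(b)/f(a)$
are bounded by a constant $\lambda_n$, which lies between $\Omega(n/\log n)$
and $2^{2^n}$. When $a$ is the secret, the finiteness of $\lambda_n$ has a
concrete meaning: in the polymatroid model, every share can be cut back to
$\lambda_n$ times the secret without enlarging any other share. We ask
whether random variables behave in the same way. Is there a size, depending
only on the number of variables, beyond which a variable can be of no
further use to $a$? To our knowledge this question has not been considered
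before.

The answer is no, and we determine where the failure begins. The entropic
analogue of $\lambda_n$ is infinite exactly when $n\ge4$ (Theorem
\ref{thm:ratio}). Optimal share sizes of a fixed access structure can be
unbounded exactly when there are at least five participants (Theorem
\ref{thm:optimal}). For our five-participant structure we also find the
price, up to a constant factor in the exponent: if one participant is
allowed a single bit more than the secret, then saving $s$ bits on the
share of a second one costs a third one $2^{\Theta(s)}$ bits (Theorem
\ref{thm:exp}). These results have the following consequences.
\begin{enumerate}
\item \emph{Geometry of the Entropy Cone.} Already for four variables there
are extremal rays on which one variable has positive entropy, but an
arbitrarily small fraction of the entropy of another.
\item \emph{Design of Secret Sharing Schemes.} The shares of two
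participants can be brought arbitrarily close to the size of the secret, yet
any cap on the relative size of a third share keeps them bounded away from
it.
\item \emph{Lower Bound Methods.} A linear program using finitely many
entropy inequalities produces a polyhedron of share sizes, whose optimal
points are bounded. No such program describes the true region for our
structure.
\end{enumerate}

Theorem \ref{thm:ratio} is a short application of the method of Mat\'u\v s
\cite{matus}, which was developed further in \cite{kr,mr,stab}. The main
work is in the other two theorems. The conditional independences used in
that method must be enforced by an access structure, the examples must have
perfect secrecy, and the exponential bound needs a different, combinatorial
argument. The region of achievable share sizes was studied in general by
Khazaei \cite{khazaei}. The exact trade-offs we know of, such as those in
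\cite{ports}, are piecewise linear.

Section \ref{sec:background} recalls the notions we need. Section
\ref{sec:main} states and proves the three theorems, and Section
\ref{sec:conclusion} discusses the questions they leave open.

\section{Background}\label{sec:background}

We use the notation of \cite{ratio}. The ground set $N$ has $n\ge2$
elements, and $a\in N$ is fixed. Unions are written by juxtaposition, and
singletons without braces. For a polymatroid $f$ put
\begin{align*}
  f(A|B)   &\eqdef f(AB)-f(B),\\
  f(A,B|C) &\eqdef f(AC)+f(BC)-f(ABC)-f(C),
\end{align*}
and $f(A,B)\eqdef f(A,B|\emptyset)$. All these quantities are non-negative.

Random variables take finitely many values, and logarithms are to base $2$.
A polymatroid is \emph{entropic} if it gives the joint entropies of random
variables indexed by $N$; an element of $N$ and its random variable are
denoted by the same letter. The closure $\aent_n$ of the set of entropic
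polymatroids is a convex cone, and for $n\le3$ it contains every polymatroid
\cite{zy97}.

When a distribution is extended by new variables, we keep the letter $f$ for
the entropy. If $A,B\subseteq N$, $c\in N$, and $w$ is a new variable, then
the chain rule gives
\begin{equation}\label{eq:swap}
   f(A,w|B)\le f(A,c|B)+f(A,w|Bc)\le f(A,c|B)+f(N,w|c).
\end{equation}
A \emph{copy of $c$ over $B$} is a new variable $c'$ drawn, using fresh
randomness, from the conditional distribution of $c$ given $B$
\cite{zy98}. Thus $Bc'$ is distributed as $Bc$, and given $B$, the copy is
independent of all earlier variables.

In secret sharing $a$ is the \emph{secret}, and the elements of $P=N\sm a$
are the \emph{participants}. An \emph{access structure} is an upward closed
family $\mathcal L$ of subsets of $P$ which contains $P$ but not the empty
set. Its members are the \emph{qualified} sets. A polymatroid with $f(a)>0$
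\emph{realizes} $\mathcal L$ if $f(a|A)=0$ for qualified $A$, and
$f(a|A)=f(a)$ for all other $A\subseteq P$. A \emph{perfect scheme} is a
distribution whose entropy realizes $\mathcal L$, and its \emph{share
vector} is $\langle f(i)/f(a):i\in P\rangle$. The coordinate of a
participant who belongs to some minimal qualified set is at least $1$. We
say that a participant \emph{receives $k$ bits} if the corresponding
variable takes at most $2^k$ values. To \emph{split} a bit among some
participants is to give them one bit each, uniformly distributed subject to
having the given bit as their sum modulo $2$.

Let $\Sigma(\mathcal L)$ be the closure of the set of those vectors which
are coordinatewise at least the share vector of some perfect scheme for
$\mathcal L$. Running independent schemes side by side shows that
$\Sigma(\mathcal L)$ is convex.

\section{Main Results}\label{sec:main}

The constant $\lambda_n$ of \cite{ratio} is defined by decompositions within
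the cone of all polymatroids. Its entropic analogue uses decompositions
within $\aent_n$.

\begin{definition}
A function $f\in\aent_n$ is \emph{$a$-reduced in $\aent_n$} if $f=g+h$ with
$g,h\in\aent_n$ and $h(a)=0$ implies $h=0$. Put
$$
  \lambda^*_n\eqdef\sup\{f(b)/f(a): b\in N,~ f(a)>0,
     \mbox{ and $f$ is $a$-reduced in $\aent_n$}\}.
$$
\end{definition}

A reduced function may still be a wasteful way of realizing an access
structure. The next notion excludes every kind of waste.

\begin{definition}
A vector $\sigma\in\Sigma(\mathcal L)$ is \emph{optimal} if no other vector
of $\Sigma(\mathcal L)$ is coordinatewise at most $\sigma$.
\end{definition}

By compactness, there is an optimal vector below each point of
$\Sigma(\mathcal L)$. If schemes are replaced by polymatroids, the
coordinates of optimal vectors are at most $\lambda_n$, because removing a
summand that vanishes at $a$ changes none of the values $f(a|A)$. For linear
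schemes they are bounded as well: for each minimal qualified set, a
participant needs to keep only its own term in the linear reconstruction
formula, and this term is no longer than the secret. General schemes behave
differently on the following structure.

\begin{definition}
The access structure $\mathcal L_5$ has participants $b,c,d,u,x$, and its
minimal qualified sets are
$$
    uc,\quad ud,\quad ubx,\quad bcx,\quad bcd.
$$
Its maximal unqualified sets are $ub$, $ux$, $bc$, $bdx$ and $cdx$.
\end{definition}

\begin{theorem}\label{thm:ratio}
$\lambda^*_n=1$ for $n\le3$, and $\lambda^*_n=\infty$ for $n\ge4$. In the
latter case the ratios are unbounded already on the extremal rays of
$\aent_n$.
\end{theorem}

\begin{theorem}\label{thm:optimal}
With at most four participants, all coordinates of all optimal vectors are
at most $2$. For every larger number of participants there is an access
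structure whose optimal vectors form an unbounded set; for five participants
$\mathcal L_5$ is such a structure.
\end{theorem}

\begin{theorem}\label{thm:exp}
Let $1\le s<\ell$ be integers. Consider perfect schemes for $\mathcal L_5$
with a uniform $\ell$-bit secret in which $u$ receives $\ell+1$ bits and $x$
receives $2\ell-s$ bits.
\begin{itemize}
\item[\upshape(a)] In some such scheme the other participants receive
$O(\ell+s2^s)$ bits.
\item[\upshape(b)] In every such scheme $f(c)\ge 2^{s/2}/12-1$.
\end{itemize}
\end{theorem}

We begin with a lemma used for the first two theorems. It says that if $c$
and $d$ carry nearly the same information on $A$, then this information can
be put into a variable which either of them can nearly simulate. The error
depends on the size of $c$, and this dependence is what will force $c$ to be
large. Iterated copying is due to Mat\'u\v s \cite{matus}, and closely
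related statements are in \cite{mr} and \cite[Lemma 7]{stab}. We prove the
form we need.

\begin{lemma}\label{lemma:chain}
Let $f$ be the entropy of a distribution on $N$. Let $A\subseteq N$,
$c,d\in N$, and $\delta=f(A,c|d)+f(A,d|c)$. For every integer $k\ge1$ the
distribution can be extended by a variable $w$ so that $Aw$ is distributed
as $Ac$, and
$$
    f(N,w|c)+f(N,w|d)\le 2k\delta+f(c)/k.
$$
\end{lemma}
\begin{proof}
Let $v_0=c$, $v_1=d$, and for $j\ge1$ let $v_{j+1}$ be a copy of $v_{j-1}$
over $Av_j$. Then $Av_jv_{j+1}$ is distributed as $Acd$ for even $j$, and as
$Adc$ for odd $j$. Given $A$, the sequence $v_0,v_1,\dots$ is a Markov chain
whose law is invariant under shifting the indices by two. Moreover, for
$j\ge2$ the variable $v_j$ is independent of $N$ given $Ad$.

For $i\le j$ we have
$$
  f(A,v_{j+1}|v_i\dots v_j)=f(v_{j+1}|v_i\dots v_j)-f(v_{j+1}|Av_j)
     \le f(A,v_{j+1}|v_j),
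$$
and two consecutive right hand sides add up to $\delta$. By the chain rule,
both $f(A,v_j|c)$ and $f(A,v_j|d)$ are at most $k\delta$ when $2\le j\le2k$.
For these $j$ we get
\begin{align*}
  f(N,v_j|d)&=f(A,v_j|d)\le k\delta,\\
  f(N,v_j|c)&=f(A,v_j|c)+f(d,v_j|Ac)\\
            &\le k\delta+f(v_1,v_j|A)-f(v_0,v_j|A).
\end{align*}
Put $I_j=f(v_0,v_j|A)$. Data processing and shift invariance give
$f(v_1,v_j|A)\le f(v_2,v_j|A)=I_{j-2}$. The $k$ differences $I_{j-2}-I_j$
for $j=2,4,\dots,2k$ add up to at most $I_0\le f(c)$. Choose an even $j$
for which the difference is at most $f(c)/k$, and let $w=v_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Two observations from \cite{ratio} carry over to the closed cone $\aent_n$.
First, every $f\in\aent_n$ can be written as $g+h$ with $g,h\in\aent_n$ so
that $h(a)=0$ and $g$ is $a$-reduced in $\aent_n$. Indeed, the summands $h$
of $f$ that vanish at $a$ form a compact set, and we can take one with
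maximal $h(N)$. Second, a non-zero reduced $g$ is a finite sum of non-zero
elements of extremal rays, none of which vanishes at $a$. Any ratio
$g(b)/g(a)$ is at most the corresponding ratio of one of these elements.

For $n\le3$ the extremal rays are spanned by matroid rank functions, so
$\lambda^*_n=1$.

Now let $a,b,c,d$ be different elements of $N$. For an entropic $f$ apply
Lemma \ref{lemma:chain} with $A=a$. We have
$f(a,c)=f(a,w)\le f(b,w)+f(a,w|b)$. Estimating the first term by
(\ref{eq:swap}) through $c$, and the second one through $d$, gives
\begin{equation}\label{eq:four}
  f(a,c)\le f(b,c)+f(a,d|b)+2k\big(f(a,c|d)+f(a,d|c)\big)+f(c)/k.
\end{equation}
This variant of the inequalities in \cite{matus} holds on all of $\aent_n$
by continuity.

We apply it to the well-known max--min distribution with a small parameter
$p$. Let $b$ and $c$ be independent bits, each equal to $1$ with probability
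$p$. Let $a=\min(b,c)$ and $d=\max(b,c)$, and let the remaining variables be
constant. Then $f(b,c)=f(a,d|b)=f(a,d|c)=0$. Put $L=\log(1/p)$. The binary
entropy function satisfies $H(q)=q\log(e/q)+O(q^2)$, so as $p\to0$,
\begin{align*}
  f(a)  &=H(p^2)=p^2(2L+\log e)+O(p^3),\\
  f(a|c)&=pH(p)=p^2(L+\log e)+O(p^3),\\
  f(a|d)&=(2p-p^2)H\big(p/(2-p)\big)=p^2(L+\log e+1)+O(p^3).
\end{align*}
Hence $f(a)\sim2p^2L$, $f(a,c)\sim p^2L$, and
$f(a,c|d)=f(a|d)-f(a|c)\sim p^2$.

Write $f=g+h$ as above. Since $h(a)=0$, we have $g(a)=f(a)$, and the terms
of (\ref{eq:four}) that contain $a$ have the same value for $g$ as for $f$.
Also, $g(b,c)\le f(b,c)=0$. Applying (\ref{eq:four}) to $g$ with
$k=\lfloor L/4\rfloor$ we obtain
$$
   g(c)\ge k\big(f(a,c)-2kf(a,c|d)\big)\sim p^2L^2/8.
$$
Thus $g(c)/g(a)\ge(1-o(1))L/16$, which tends to infinity.
\end{proof}

Inequality (\ref{eq:four}) was useful because the large variables $b$ and
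$c$ were independent. No access structure can enforce this, since a common
random string may be appended to all shares. In $\mathcal L_5$ the short
share of $x$ serves as a substitute. We establish two properties of this
structure: short shares for $u$ and $x$ require a long share for $c$, and
such short shares are indeed possible.

\begin{lemma}\label{lemma:ineq}
For every $\sigma\in\Sigma(\mathcal L_5)$ and every integer $k\ge1$,
\begin{equation}\label{eq:five}
    \sigma_x+(4k+1)(\sigma_u-1)+\sigma_c/k\ge2.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to consider the share vector of a perfect scheme. Measure
entropy in units of $f(a)$, and put $\varepsilon=f(u)-1$ and $A=au$. If $uB$
is qualified and $BC$ is not, then
$$
    f(A,C|B)=f(A|B)-f(A|BC)\le f(u)-1=\varepsilon.
$$
So each of $f(A,c|d)$, $f(A,d|c)$ and $f(A,d|bx)$ is at most $\varepsilon$.
Since $bcx$ is qualified and $bc$ is not, $f(x|bc)\ge1$, and therefore
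$f(x,c|b)\le f(x)-1$.

Take $w$ from Lemma \ref{lemma:chain}, where now $\delta\le2\varepsilon$. As
$auw$ is distributed as $auc$, the pair $uw$ determines $a$. Using that $ub$
is unqualified, and then (\ref{eq:swap}) twice, we get
\begin{align*}
  1=f(a,w|ub)&\le f(A,w|b)\le f(x,w|b)+f(A,w|bx)\\
     &\le f(x,c|b)+f(N,w|c)+f(A,d|bx)+f(N,w|d)\\
     &\le f(x)-1+\varepsilon+4k\varepsilon+f(c)/k. \qedhere
\end{align*}
\end{proof}

Letting $k\to\infty$ shows that $\sigma_u=1$ implies $\sigma_x\ge2$. Thus,
without the extra bit of $u$ in Theorem \ref{thm:exp}, nothing at all can be
saved on the share of $x$.

\begin{lemma}\label{lemma:scheme}
For every $\ell\ge2$ there is a perfect scheme for $\mathcal L_5$ with a
uniform $\ell$-bit secret in which $u$ and $x$ receive $\ell+1$ bits each,
and the other participants receive $O(\ell2^\ell)$ bits.
\end{lemma}
\begin{proof}
The shares of $c$ and $d$ will be the two columns of a table, and $u$ will
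point to a row in which both columns contain the secret. Half of the rows
are decoys, which prevent $c$ and $d$ from recognizing that row.

Let $m=2^\ell$. For $z\in\Z_m$ put $z'=z+m/2$. The $m$ \emph{genuine} pairs
of $z$ are $(v,2z-v)$ for $v\in\Z_m$. The $m$ \emph{decoy} pairs of $z$ are
$(z,z')$, $(z',z)$, and $(v,v)$ for $v\ne z,z'$. The only fixed points of
$v\mapsto2z-v$ are $z$ and $z'$, and we have the following two facts.
\begin{itemize}
\item[(i)] Each element of $\Z_m$ is the first entry of exactly one decoy
pair, and the second entry of exactly one.
\item[(ii)] The genuine and decoy pairs are $2m$ different pairs. They are
the $m$ diagonal pairs $(v,v)$, and both orientations of the edges of a
perfect matching $M_z$ on $\Z_m$.
\end{itemize}
Choose, uniformly and independently, elements $z,t,r\in\Z_m$, a permutation
$\tau$ of $\Z_m$, and an injection $\pi:\Z_m\to\{1,\dots,2m\}$. Form a table
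with $2m$ rows and two columns. For $i\in\Z_m$ put the genuine pair
$$
    (z-t+i,~z+t-i)
$$
into row $\pi(i)$. Put the decoy pairs into the other $m$ rows in uniformly
random order. Finally, apply $\tau$ to every entry. The secret is
$a=\tau(z)$, and the shares are as follows.
\begin{itemize}
\item $c$ gets the first column, and $d$ gets the second column.
\item $u$ gets the row number $\pi(t)$.
\item $b$ gets $\pi$, $\tau$ and $r$, and $x$ gets $z+t+r$.
\item In addition, the most significant bit of $z$ is split among $b,c,x$,
and, independently, among $b,c,d$.
\end{itemize}
These shares have the stated lengths.

Row $\pi(t)$ contains $(a,a)$, so $uc$ and $ud$ recover the secret. Together
with $b$, participant $u$ can compute $t$, participant $c$ can compute
$z-t$, and each of $d$ and $x$ can compute $z+t$. Therefore $ubx$ knows $z$.
The sets $bcx$ and $bcd$ know $2z$ and the most significant bit of $z$, so
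they know $z$, too. All three sets know $\tau$, and recover $a$.

It remains to check the five maximal unqualified sets. None of them holds
all three parts of a split bit, so these parts can be ignored.

The set $ub$ sees $\pi,\tau,r$ and $t$. The set $bc$ sees $\pi,\tau,r$,
$z-t$, and the first entries of the decoy rows. By (i), these entries form a
uniformly random ordering of $\Z_m$, whatever the values of
$z,t,r,\tau,\pi$ are. The same holds for $bdx$, with $z+t$ and the second
entries. In these three cases the view contains $\tau$ and leaves $z$
uniform, so it leaves $a$ uniform.

The sets $ux$ and $cdx$ do not see $r$, so the share of $x$ is independent
of the secret and the rest of their view. Clearly $u$ is independent of $a$.
As for $cd$, given $z$, $t$ and $\tau$, all $(2m)!$ orderings of the rows
are equally likely. By (ii), this conditional distribution of the table
depends only on the matching $\tau(M_z)$. Permutations fixing a given point
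act transitively on the perfect matchings. Hence $\tau(M_z)$ is uniform even
when $z$ and $a=\tau(z)$ are given, and the table is independent of $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
Let $k\ge1$ and $\ell=8k+4$. Take an optimal vector $\sigma$ below the share
vector of the scheme in Lemma \ref{lemma:scheme}. Then
$\sigma_u,\sigma_x\le1+1/\ell$, and (\ref{eq:five}) gives
$$
   \sigma_c\ge k\Big(1-\frac{4k+2}{\ell}\Big)=\frac k2.
$$
So the optimal vectors of $\mathcal L_5$ are unbounded. For more than five
participants, add new ones who are qualified on their own, and give them the
secret. The same argument applies.

Now suppose there are at most four participants. Those who are in no minimal
qualified set need no share, and can be disregarded. By the classification
in \cite{stinson}, the all-one vector is then the share vector of a perfect
scheme, and so it is the only optimal vector, with four exceptions up to
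relabeling. Their minimal qualified sets are listed below, together with a
set $J$ of participants.
$$
\begin{array}{l|l}
  \mbox{minimal qualified sets} & J\\ \hline
  12,~23,~34      & \{3\}\\
  12,~23,~24,~34  & \{3,4\}\\
  12,~23,~134     & \{1,3\}\\
  12,~23,~24,~134 & \{1,3,4\}
\end{array}
$$
It is proved in \cite{cdgv} that if $12$, $23$, $134$ are qualified and
$13$, $14$, $2$ are not, then $f(23)\ge3f(a)$. This applies to all four
structures. By their symmetries, every $\sigma\in\Sigma(\mathcal L)$
satisfies $\sigma_2+\sigma_j\ge3$ for all $j\in J$.

In each case the minimal sets containing $2$ form a star, and there is one
further minimal set. Sharing the secret separately for the star and for that
set gives a share vector which is $2$ on $J$ and $1$ elsewhere. There is
also a share vector which is $2$ at participant $2$ and $1$ elsewhere. In
the first two cases, treat the set $12$ separately from the others. In the
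third case, give a random field element $r$ to both $2$ and $4$, and share
$a+r$ among $1,2,3$ by a 2-out-of-3 threshold scheme. In the fourth case,
use a 3-out-of-5 threshold scheme, giving two shares to $2$.

For $\sigma\in\Sigma(\mathcal L)$ put $\mu=\min(\sigma_2,2)-1$. The vector
which is $1+\mu$ at participant $2$, is $2-\mu$ on $J$, and is $1$ elsewhere,
is a convex combination of these two share vectors, and it lies below
$\sigma$. If $\sigma$ is optimal, it equals this vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}\,(a)]
Share the first $s+1$ bits of the secret by Lemma \ref{lemma:scheme}. Share
each remaining bit $\alpha$ independently as follows. Give a random bit
$\rho$ to $u$, give $\alpha+\rho$ to both $c$ and $d$, and split
$\alpha+\rho$ between $b$ and $x$. Also split $\alpha$ among $b,c,x$, and
among $b,c,d$. This is a perfect scheme for $\mathcal L_5$ in which $u$
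receives one bit and $x$ receives two. In total, $u$ receives $\ell+1$ bits,
and $x$ receives $s+2+2(\ell-s-1)=2\ell-s$ bits.
\end{proof}

For part (b), inequality (\ref{eq:five}) gives only a bound quadratic in
$s$. Instead, we show that every scheme resembles the table above. Think of
the values of $u$ as rows, and let $R$ be the set of rows where $c$ and $d$
agree. We will see that resampling $c$ removes the row $u$ from $R$, but
changes only a small fraction of the other rows. This makes membership in
$R$ hard to predict even after many other rows have been inspected.

Fix a scheme as in Theorem \ref{thm:exp}, and put $m=2^\ell$. Let $U$ be a
set of exactly $2m$ elements containing all values of $u$. Let $X$ be the
set of values of $x$, so $|X|\le m^22^{-s}$. As $uc$, $ud$ and $ubx$ are
qualified, there are reconstruction functions with
$$
    a=C_c(u)=D_d(u)=G_{b,x}(u).
$$
Extend them arbitrarily to all combinations of arguments, with values in the
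set of secrets, and define the random set
$$
    R=\{y\in U: C_c(y)=D_d(y)\}.
$$
We have $u\in R$. Given $cd$, all $m$ secrets are possible, so $|R|\ge m$.

If $B$ is unqualified and $Bi$ is qualified, then, given $B$, the value of
$i$ determines the uniformly distributed secret. Consequently,
\begin{itemize}
\item[$(*)$] given $cd$, or given $bdx$, each value of $u$ has probability
at most $1/m$; given $bc$, each value of $x$ has probability at most $1/m$.
\end{itemize}
Let $c'$ be a copy of $c$ over $bdx$. The distribution of $u$ given $bdxc'$
is the same as given $bdx$, so the bound $1/m$ for $u$ also holds given
$bdxc'$, and hence given $c'd$. Put
$$
    R'=\{y\in U: C_{c'}(y)=D_d(y)\},\qquad \omega=\Pr(u\in R').
$$

\begin{lemma}\label{lemma:omega}
$\omega\le3\cdot2^{-s/2}$.
\end{lemma}
\begin{proof}
Let $T=m2^{-s/2}$. For a given value of $b$, call a pair $(y,\alpha)$
\emph{heavy} if $G_{b,\xi}(y)=\alpha$ for more than $T$ values $\xi\in X$.
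For fixed $b$ and $y$ there are at most $|X|/T\le T$ heavy pairs. The secret
is uniform given $ub$, so $(u,a)$ is heavy with probability at most $T/m$.

If $u\in R'$, then $C_{c'}(u)=D_d(u)=a=G_{b,x}(u)$. If, in addition, $(u,a)$
is not heavy, then $u$ belongs to
$$
   Q=\{y\in U: C_{c'}(y)=G_{b,x}(y)
        \mbox{ and $(y,C_{c'}(y))$ is not heavy}\}.
$$
For fixed $b$, $c'$ and $y$, at most $T$ values of $x$ put $y$ into $Q$.
Since $bc'x$ is distributed as $bcx$, property $(*)$ gives
$\Pr(y\in Q)\le T/m$, and so $\E|Q|\le2T$. The set $Q$ is determined by
$bdxc'$, thus $\Pr(u\in Q)\le\E|Q|/m\le2T/m$. Altogether $\omega\le3T/m$.
\end{proof}

\begin{lemma}\label{lemma:close}
$\E|R\mathbin\triangle R'|\le4m\omega$.
\end{lemma}
\begin{proof}
Let $\nu$ be the conditional distribution of $u$ given $bdx$, and put
$\psi(y)=1-m\nu(y)$. By $(*)$ we have $0\le\psi\le1$. If $Z\subseteq U$ has
at least $m$ elements, then
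$$
  \sum_{y\in U}|\mathbf 1_Z(y)-\psi(y)|
     =m\nu(Z)+|U\sm Z|-m\big(1-\nu(Z)\big)\le2m\nu(Z).
$$
Applying this to $R$ and $R'$ gives
$|R\mathbin\triangle R'|\le2m\big(\nu(R)+\nu(R')\big)$. Given $bdx$, the
sets $R$ and $R'$ have the same distribution, and $R'$ is independent of
$u$. Hence $\E\nu(R)=\E\nu(R')=\omega$.
\end{proof}

The last step is a prediction argument of the kind used in learning theory
\cite{hlw}.

\begin{proof}[Proof of Theorem \ref{thm:exp}\,(b)]
Let $y_0,y_1,\dots$ be uniform elements of $U$, independent of each other
and of all other variables. Let $\beta_j$ be the indicator of $y_j\in R$,
and put
$$
    V_j=(d,\,y_0,\dots,y_{j-1},\,\beta_0,\dots,\beta_{j-1}).
$$
Define $V'_j$ in the same way from $R'$. The bit $\beta_j$ is a function of
$c$, $d$ and $y_j$, so for every integer $q\ge0$,
\begin{equation}\label{eq:sum}
   f(c)\ge f(\beta_0\dots\beta_{q-1}|d\,y_0\dots y_{q-1})
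        =\sum_{j<q}f(\beta_j|V_jy_j).
\end{equation}
Fix $j$. Let $\Phi(V_j,y_j)$ be a most likely value of $\beta_j$ given
$V_jy_j$. The probabilities of the two kinds of error are
$$
  e_0=\Pr\big(\Phi(V_j,y_j)=0,~y_j\in R\big),\qquad
  e_1=\Pr\big(\Phi(V_j,y_j)=1,~y_j\notin R\big).
$$
The binary entropy function satisfies $H(p)\ge2\min(p,1-p)$, therefore
$f(\beta_j|V_jy_j)\ge2e_0+2e_1$.

Given $c,d,y_0,\dots,y_{j-1}$, both $V_j$ and $R$ are fixed. Under this
condition $y_j$ takes each value with probability $1/(2m)$, and $u$ takes
each value with probability at most $1/m$. As $u\in R$, it follows that
$$
    \Pr\big(\Phi(V_j,u)=0\big)\le2e_0.
$$
The pair $c'd$ is distributed as $cd$, so the same reasoning with $c'$ gives
$$
    \Pr\big(\Phi(V'_j,u)=1,~u\notin R'\big)\le2e_1.
$$
One of these two events occurs whenever $V_j=V'_j$ and $u\notin R'$. By
Lemma \ref{lemma:close}, each $y_i$ falls into $R\mathbin\triangle R'$ with
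probability at most $2\omega$, so $\Pr(V_j\ne V'_j)\le2j\omega$. Thus
$$
    f(\beta_j|V_jy_j)\ge2e_0+2e_1\ge1-(2j+1)\omega.
$$
By (\ref{eq:sum}) and Lemma \ref{lemma:omega}, $f(c)\ge q-q^2\omega_0$,
where $\omega_0=3\cdot2^{-s/2}$. Choosing $q$ to be an integer nearest to
$1/(2\omega_0)$, we conclude that
\[
    f(c)\ge\frac1{4\omega_0}-\frac{\omega_0}4\ge\frac{2^{s/2}}{12}-1.
    \qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The finiteness of $\lambda_n$ does not pass from polymatroids to random
variables. It fails for reduced entropy functions from four variables on,
and for optimal secret sharing from five participants on. Taking $s=\ell-1$
in Theorem \ref{thm:exp}, shares of $\ell+1$ bits for $u$ and $x$ are
possible, and the least length of the share of $c$ is then between
$\Omega(2^{\ell/2})$ and $O(\ell2^\ell)$. This bound is exponential in the
length of the secret, and it depends on two shares being short. It does not
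bear on the growth of the usual information ratio with the number of
participants.

Several quantitative questions remain open. We do not know the right
constant in the exponent of Theorem \ref{thm:exp}; it is between $1/2$ and
$1$. The proof of the lower bound uses that $u$ has only one extra bit, so
that two almost disjoint sets of $m$ rows must be almost complementary.
Ruzsa--Szemer\'edi graphs show a similar rigidity at a critical density, and
lose it below that density \cite{fhs}. If $M(\varepsilon)$ denotes the
infimum of $\sigma_c$ over those $\sigma\in\Sigma(\mathcal L_5)$ which
satisfy $\sigma_u,\sigma_x\le1+\varepsilon$, then Lemmas \ref{lemma:ineq}
and \ref{lemma:scheme} give only
$$
    \frac{1-o(1)}{16\,\varepsilon}\le M(\varepsilon)\le
    2^{1/\varepsilon+O(1)}\qquad(\varepsilon\to0).
$$
It would be interesting to decide whether $M(\varepsilon)$ is polynomial in
$1/\varepsilon$.

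Finally, the singleton ratio can be defined in any closed cone of
polymatroids. The cone generated by the rank functions of subspace
arrangements is polyhedral for $n\le5$ \cite{dfz}, so its ratio is finite
there. For $n\ge20$ this cone is not polyhedral \cite{linear}, and we leave
open for which $n$ its ratio is finite.

\end{document}
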